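# Optimal Aggregation Weights for Unknown Participation in Federated Averaging with O(log log T) Bits per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ji showed that three scalars per client suffice to correct federated averaging (FedAvg) for unknown participation probabilities. Their bound has two terms of order $T^{-1/2}$, caused by gradient noise and by data heterogeneity. It requires independent participation, together with bounded gradients or nearly exact weights. We give a deterministic weight rule that removes the heterogeneity term and these assumptions, and stores only $2\log_2\log_2T+O(1)$ bits per client. Participation may be non-stationary, correlated across rounds and clients, and dependent on the model. Among weighted FedAvg methods, the remaining noise term is optimal, and $\log_2\log_2T-O(1)$ bits are necessary to attain it. We also determine the cost of using less memory. When noise dominates heterogeneity, restricting each client to $S\ge2$ states multiplies the worst-case leading term by $\Theta\big(\sqrt{1+\log(1/p_{\min})/S}\big)$, where $p_{\min}$ is the smallest participation probability. In particular, one bit per client gives convergence with linear speedup.

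## 1 Introduction

Let $F_1,\dots,F_N$ be smooth, possibly non-convex losses on $\mathbb R^d$, each held by one client. The task is to find a stationary point of

$$f(\mathbf x):=\frac1N\sum_{n=1}^NF_n(\mathbf x).\tag{1}$$

FedAvg (McMahan et al., 2017) combines the local updates of whichever clients appear in a round. If some clients appear more often than others, the updates must be reweighted, or the method optimizes a different objective.

**Weights for Unknown Participation.** Wang and Ji (2024) let client $n$ appear independently with an unknown probability $p_n$. Their algorithm, FedAU, uses an online estimate of $1/p_n$ as the weight. After $T$ rounds of $I$ local steps, their Corollary 4 bounds the average squared gradient norm by

$$\mathcal O\left(\frac{\sigma\sqrt{L\mathcal FQ}}{\sqrt{NIT}}+\frac{\delta\sqrt{L\mathcal FQ}}{\sqrt{NT}}\right)+\text{terms of order }\frac{\log^2T}{T}.\tag{2}$$

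Here $L$ is the smoothness constant, $\mathcal F$ the initial gap, $\sigma$ the gradient noise, and $\delta$ the heterogeneity. Their $Q$ is a second moment of the estimated weights. We reserve the letter for its value at the ideal weights, $Q:=\frac1N\sum_n1/p_n$.

The second term of (2) remains even with exact gradients. The proof needs independence across rounds and clients, and either bounded gradients or nearly exact weights. The state includes a counter of $\log_2T$ bits. This leads to our question:

*What is the best rate that aggregation weights can achieve, and how much must a client remember to achieve it?*

**Our Contributions.**

1. A *floating-point rule* removes the second term of (2), with a remainder of order $\log T/T$ (Corollary 3). It uses $2\log_2\log_2T+O(1)$ bits per client and one extra vector at the server. Without that vector, the remainder is $\tilde{\mathcal O}(T^{-2/3})$. It needs no gradient bound and no independence of participation.
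2. A *dyadic rule* with any number $S\ge2$ of states attains the leading terms of (2) up to the factor $\sqrt{1+\log(1/p_{\min})/S}$ (Corollary 4).
3. A lower bound shows that the noise term and this factor are both necessary for weighted FedAvg, even when the probabilities are known (Theorem 5). The number of bits in item 1 is therefore optimal up to a factor of two (Corollary 6).

**Related Work.** One family of methods corrects for uneven participation by storing a vector for each client (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio and Neglia, 2024; Ying et al., 2025).

The closest algorithms are FedAWE and FedSWE (Xiang et al., 2024, 2026). They multiply an update by the time since the client's previous appearance, an idea that our first rule builds on. FedAWE already has no heterogeneity in its leading term, but that term is governed by the least available client. Both methods keep a model at every client and assume independence across clients and rounds. Sun et al. (2024) use counters to debias a Markovian participation model, and obtain $\tilde{\mathcal O}(T^{-1/2})$ with exact gradients.

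In asynchronous optimization, a noise term governed by the mean computation time is attained by Malenia SGD (Tyurin and Richtárik, 2023), which keeps a gradient accumulator per worker. It is also attained by Rescaled ASGD (Mahran et al., 2026), which uses known, fixed computation times. We borrow from the first the idea of holding the model while updates arrive, and from the second the idea of equalizing total weights over a cycle. Appendix A.2 compares the bounds.

Floating-point counters are due to Morris (1978) and Csűrös (2009). Our counter is deterministic, and its exponent never decreases. The telescoping sum in our second rule follows multilevel Monte Carlo (Giles, 2008). Leighton and Rivest (1986), Jain and Tyagi (2018), and Berg et al. (2021) study the estimation of a probability by a time-invariant finite automaton. Drori and Shamir (2020) prove lower bounds for the iterates of SGD. We know of no earlier trade-off between the state of a weight rule and the convergence rate.

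## 2 FedAvg with Finite-State Aggregation Weights

Let $\mathbb 1_t^n\in\{0,1\}$ indicate that client $n$ participates in round $t$, and let $\mathbf g_n$ be a stochastic gradient of $F_n$.

> **Algorithm 1: Weighted FedAvg.** Input: $\gamma,\eta,\mathbf x_0,I,H$. Set $\mathbf z_0=\mathbf x_0$. For $t=0,\dots,T-1$:
>
> 1. The server publishes $\mathbf x_t=\mathbf z_{H\lfloor t/H\rfloor}$.
> 2. Each client computes a weight $\omega_t^n\ge0$ from its earlier participation.
> 3. Each participant sets $\mathbf y_{t,0}^n=\mathbf x_t$, runs $\mathbf y^n_{t,i+1}=\mathbf y^n_{t,i}-\gamma\mathbf g_n(\mathbf y^n_{t,i})$ for $0\le i<I$, and sets $\Delta_t^n=\mathbf y_{t,I}^n-\mathbf x_t$.
> 4. The server sets $\mathbf z_{t+1}=\mathbf z_t+\frac\eta N\sum_n\mathbb 1_t^n\omega_t^n\Delta_t^n$.

For $H=1$, this is Algorithm 1 of Wang and Ji, with zero weights allowed. For $H>1$, the published model is held for $H$ rounds, which costs the server one extra vector. In both cases the server needs only the sum of the weighted updates. We use their error criterion,

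$$\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2.$$

**Definition 1.** In an *$S$-state rule*, each client holds one of $S$ states, that is, $\log_2S$ bits. Its weight is a function of $t$ and its state. Its next state is a function of $t$, its state and $\mathbb 1_t^n$. All clients use the same functions and the same initial state.

The round index and the parameters of the rule are public and do not count as client state. As in FedAU, the state advances in every round, including missed ones. The states could also be kept in a table at the server.

*All proofs are in Appendix B.*

## 3 Computing the Weights with Few States

**Intuition.** A weight need not be close to $1/p_n$ in any single round. It is enough that all clients receive about the same total weight over a short period. Divide time into *epochs* of $P$ rounds and define

$$W_k^n:=\frac1P\sum_{t=kP}^{(k+1)P-1}\mathbb 1_t^n\omega_t^n,\qquad \widehat Q:=\frac1{NT}\sum_{t=0}^{T-1}\sum_{n=1}^N\mathbb E\big[\mathbb 1_t^n(\omega_t^n)^2\big].$$

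We want $W_k^n\approx1$, which controls heterogeneity, and a small $\widehat Q$, which controls noise.

**Technical Challenge.** Weighting by elapsed time serves both aims, but it requires storing that time. Rounding the time separately at each participation saves memory, but the rounding errors accumulate in $W_k^n$.

**Key Idea.** A client earns credit in units of $2^j$, at times fixed by the public clock, and spends its whole balance when it participates. The unit doubles when the counter overflows and never shrinks. Accounting errors occur only at doublings, so their sum *over the entire run* is at most the final unit. No credit is issued in the second half of an epoch, which leaves time to spend the balance.

> **Algorithm 2: Floating-point rule.** Input: a power of two $A$ and an even $m\ge4$. Let $P=2A$. The state $(j,c)$ starts at $(0,0)$. In round $t$, with $s=t\bmod P$:
>
> 1. If $s=0$, set $c\leftarrow0$.
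> 2. If $s<A$ and $2^j$ divides $s+1$, set $c\leftarrow c+1$.
> 3. If $c=m$, set $(j,c)\leftarrow(j+1,m/2)$.
> 4. Output $\omega_t^n=2c\cdot2^j$.
> 5. If $\mathbb 1_t^n=1$, set $c\leftarrow0$.

**Going Down to One Bit.** A *level-$j$ block* is an interval of $2^j$ rounds that starts at a multiple of $2^j$. A level-0 block *fires* if the client participates in it. For $j\ge1$, a block fires at the client's first participation in it, provided that this falls in the second half of the block. Under Bernoulli$(p)$ participation, the firing probabilities telescope:

$$q_0=p,\qquad q_j=(1-p)^{2^{j-1}}-(1-p)^{2^j},\qquad\sum_{j=0}^{i}q_j=1-(1-p)^{2^i}.\tag{3}$$

The sum tends to one for every $p>0$. Each level needs only one flag, so the levels can take turns using the memory.

> **Algorithm 3: Dyadic rule.** Input: integers $S\ge2$, $J\ge0$, $\ell\ge1$. Let $R$ be the least power of two with $R\ge1+\lceil(J+1)/(S-1)\rceil$. Split each epoch of $P=R\,2^{J+2\ell}$ rounds into $R$ equal phases.
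>
> 1. Assign levels $0,\dots,J$ to the first $R-1$ phases, at most $S-1$ per phase. A level is *active* throughout its phase.
> 2. From the start of the last phase, activate levels $J+1,\dots,J+\ell$ in turn, giving level $J+i$ exactly $2^{J+2\ell-i}$ rounds.
> 3. Let $\lambda_j$ be the fraction of the epoch in which level $j$ is active. Output $\omega_t^n=\sum_j2^j/\lambda_j$, summed over the active levels that would fire if the client participated in round $t$.

## 4 Convergence Analysis

Let $\mathcal H_t$ be the history before round $t$. Let $\mathcal F>0$ be an upper bound on $f(\mathbf x_0)-\inf f$. The notation $\mathcal O$ hides only absolute constants.

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2.** The noise $\mathbf g_n(\mathbf y_{t,i}^n)-\nabla F_n(\mathbf y_{t,i}^n)$ has conditional mean zero and conditional second moment at most $\sigma^2$. The conditioning is on $\mathcal H_t$, the participants of round $t$, and the samples of that round that precede $(n,i)$ lexicographically.

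**Assumption 3.** $\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|\le\delta$ for all $\mathbf x$ and $n$.

**Assumption 4.** For each $n$ there is an integer $\tau_n\ge1$ such that, for all $t$,
$$\Pr\{\mathbb 1_t^n=\dots=\mathbb 1_{t+\tau_n-1}^n=0\mid\mathcal H_t\}\le\tfrac12.$$
We write $\bar\tau:=\frac1N\sum_n\tau_n$ and $\tau_{\max}:=\max_n\tau_n$.

*Bernoulli participation* means that the variables $\mathbb 1_t^n\sim\mathrm{Bernoulli}(p_n)$ are independent of each other and of the gradient samples. It satisfies Assumption 4 with $\tau_n=\lceil1/p_n\rceil$, so $\bar\tau\le2Q$. Our assumptions therefore follow from Assumptions 1–4 of Wang and Ji, and we do not use their Assumption 5. Appendix A.1 gives further examples.

**Main Results.** We first bound the error for general weights. Suppose that $P$ divides $T$ and $H\in\{1,P\}$. Set $\chi=1$ if $H=1$, and $\chi=0$ otherwise. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_{kP}]$ and define

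$$\mathbf h_k:=\frac1N\sum_n(W_k^n-1)\big(\nabla F_n(\mathbf x_{kP})-\nabla f(\mathbf x_{kP})\big),$$

$$\varepsilon_1:=\frac PT\sum_k\mathbb E\|\mathbb E_k\mathbf h_k\|^2,\qquad\varepsilon_2:=\frac PT\sum_k\mathbb E\|\mathbf h_k\|^2.$$

**Theorem 1 (Convergence for given weights).** *Let Assumptions 1–3 hold. Suppose that $W_k^n\le B$ and $\mathbb E_kW_k^n\ge\frac12$ for all $k,n$, where $B\ge1$. If $\gamma\le\frac1{64BLI}$ and $\alpha:=\gamma\eta I\le\frac1{64B^2LP}$, then*

$$\mathcal E_T\le\mathcal O\left(\frac{\mathcal F}{\alpha T}+\frac{\alpha L\widehat Q\sigma^2}{NI}+\varepsilon_1+\alpha LP\varepsilon_2+\chi(\alpha LPB^2\delta)^2+\gamma^2L^2B^2I(I\delta^2+\sigma^2)\right).$$

Weight errors enter only through epoch totals, and they multiply only $\nabla F_n-\nabla f$. This is why no gradient bound is needed. For the rest of this section, $T\ge4$ is a power of two with $T\ge P$.

**Theorem 2 (Bounding the weight errors).**

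*(a) Under Assumption 4, use Algorithm 2 with $m=2\log_2T$ and $A\ge\tau_{\max}\log_2T$. The rule has at most $m(1+\log_2A)$ states and meets the weight conditions of Theorem 1 with $B=2$. Moreover,*
$$\widehat Q=\mathcal O(\bar\tau),\qquad\varepsilon_1\le\varepsilon_2=\mathcal O(\bar\tau\delta^2/T).$$

*(b) Under Bernoulli participation with all $p_n\ge2^{-J}$, use Algorithm 3 with $\ell=\lceil\log_2\log_2T\rceil$, and put $\Lambda:=1+J/S$. The rule has at most $S$ states and meets the weight conditions with $B=J+\ell+1$. Moreover,*
$$\widehat Q=\mathcal O(\Lambda Q),\qquad\varepsilon_1\le\frac{\delta^2}{T^2},\qquad\varepsilon_2\le\varepsilon_1+\mathcal O\left(\frac{\Lambda Q\delta^2}{NP}\right).$$

In both corollaries below, take $\gamma=1/(64BLI\sqrt T)$ and choose $\eta$ so that

$$\alpha=\min\left\{\frac1{64B^2LP},\ \sqrt{\frac{\mathcal FN}{L\mathcal VT}},\ \Big(\frac{\mathcal F}{\chi(LPB^2\delta)^2T}\Big)^{1/3}\right\}.\tag{4}$$

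Entries with a zero denominator are omitted.

**Corollary 3 (Convergence of the floating-point rule).** *Let Assumptions 1–4 hold. In Theorem 2(a), take the least admissible power of two $A$, and let $\mathcal V=\bar\tau\sigma^2/I$. Each client stores at most $2\log_2\log_2T+O(1)$ bits. For $H=P$,*

$$\mathcal E_T\le\mathcal O\left(\frac{\sigma\sqrt{L\mathcal F\bar\tau}}{\sqrt{NIT}}+\frac{L\mathcal F\tau_{\max}\log T+\bar\tau\delta^2+\sigma^2/I}{T}\right).\tag{5}$$

*For $H=1$, the bound has the additional term $\mathcal O\big((L\mathcal F\delta\,\tau_{\max}\log T/T)^{2/3}\big)$.*

Under Bernoulli participation, the leading term of (5) is smaller than that of (2) by a factor of order $1+\delta\sqrt I/\sigma$. The speedup is now linear in both $N$ and $I$. With exact gradients, the rate improves from $T^{-1/2}$ to $\log T/T$.

**Corollary 4 (Convergence with $S$ states).** *Let Assumptions 1–3 hold. In Theorem 2(b), take $J=\lceil\log_2(1/p_{\min})\rceil$, and let $\mathcal V=\Lambda Q(\sigma^2/I+\delta^2)$. With $P':=\Lambda\log^4T/p_{\min}$,*

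$$\mathcal E_T\le\mathcal O\left(\sqrt{\frac{\Lambda L\mathcal FQ(\sigma^2/I+\delta^2)}{NT}}+\frac{L\mathcal FP'+\delta^2+\sigma^2/I}{T}+\chi\Big(\frac{L\mathcal F\delta P'}{T}\Big)^{2/3}\right).\tag{6}$$

With $S=2$, one bit recovers the leading terms of (2) up to a factor $\mathcal O(\sqrt{1+J})$. With $S=J+2$, it recovers them up to a constant.

## 5 Lower Bound

Fix $J\ge1$. The *dyadic population* has $\lfloor2^{-j-1}N\rfloor$ clients with $p_n=2^{-j}$ for each $j=1,\dots,J$. Its other clients have $p_n=1$.

In the next theorem, the weights may be any nonnegative random variables such that weights and participation are jointly independent of the gradient noise. They may use the true probabilities, the other clients' histories, and future participation. They can also absorb any schedule for $\eta$.

**Theorem 5 (Limits of aggregation weights).** *There are absolute constants $c_0,C>0$ with the following property. Let $L,\mathcal F,\sigma,\delta>0$ and $T\ge2$. Consider Bernoulli participation in either of two cases:*

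*(a) the probabilities $p_n\in[2^{-J},1]$ are arbitrary, and $\Lambda:=1$;*

*(b) the population is dyadic, the weights take at most $S$ distinct values in each round, and $\Lambda:=1+J/S$.*

*Suppose that*
$$N\ge C4^J\log T,\qquad N\ge\frac{8^J\sigma^2}{I\delta^2},\qquad\frac T{\log^2T}\ge\frac{C\Lambda Q\sigma^2}{NIL\mathcal F}.\tag{7}$$

*Then there is an instance on $\mathbb R^2$, satisfying Assumptions 1–3 with initial gap at most $\mathcal F$, on which Algorithm 1 has*
$$\mathcal E_T\ge c_0\,\frac{\sigma\sqrt{\Lambda L\mathcal FQ}}{\sqrt{NIT}}$$
*for all such weights, all $H$ dividing $T$, all $0<\gamma\le1/(LI)$ and all $\eta>0$.*

Part (a) matches the first term of (5) for every Bernoulli population satisfying (7). Part (b) applies to every $S$-state rule. It matches (6) whenever $I\delta^2=O(\sigma^2)$ and the first term of (6) dominates. The next statement gives one such regime.

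**Corollary 6 (Memory needed for the optimal rate).** *Let $L=\mathcal F=\sigma=\delta=I=1$, let $T$ be a large power of two, and let $N=\lceil T^{1/3}\rceil$. Take the dyadic population with $1\le J\le\frac1{10}\log_2T$. For every $S\ge2$, the least worst-case error over $S$-state rules and the parameters allowed in Theorem 5 is*
$$\Theta\left(\sqrt{\Big(1+\frac JS\Big)\frac Q{NT}}\right).$$
*Consequently, any such method that guarantees (5) needs $\log_2\log_2T-O(1)$ bits per client in the worst case.*

These lower bounds concern Algorithm 1 and the criterion $\mathcal E_T$. They do not cover methods that store past gradients, adapt the weights to gradients, or report another output.

## 6 Conclusion

With $O(\log\log T)$ bits per client, weighted FedAvg attains the best leading term available to any weights independent of the gradient noise. The guarantee extends to dependent and non-stationary participation. Smaller memories, down to one bit, have a cost that we determined up to constants when noise dominates. Two questions remain open: the factor of two in the number of bits, and the exact trade-off when $I\delta^2\gg\sigma^2$.

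# Appendix

## A Additional Discussion

### A.1 Processes Covered by Assumption 4

- If $\Pr\{\mathbb 1_t^n=1\mid\mathcal H_t\}\ge p_n$, take $\tau_n=\lceil1/p_n\rceil$. The probabilities may depend on time and on the model, and clients may be arbitrarily correlated.
- For a cyclic schedule, take the period.
- For participation driven by an exogenous finite irreducible Markov chain, take twice the worst-case expected number of rounds until client $n$ is active, rounded up. Markov's inequality gives the assumption.
- Xiang et al. (2026) assume independent rounds whose probabilities average at least $p$ over each aligned window of length $w$. Take $\tau_n=w(1+\lceil1/(wp)\rceil)$.

### A.2 Comparison with Existing Convergence Bounds

The table writes each leading term as $\sqrt{L\mathcal F\mathcal V/(NT)}$ and omits logarithms from the next term. For the asynchronous methods, $I=1$ and $\tau_n$ is a computation time. The FedAWE entry comes from optimizing the step size in Theorem 1 of Xiang et al. (2024).

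| Method | State per client | Participation | $\mathcal V$ | Next term |
|---|---|---|---|---|
| FedAU | three scalars | Bernoulli | $Q(\sigma^2/I+\delta^2)$ | $T^{-1}$ |
| FedAWE | model and timestamp | independent | $(p_{\max}/p_{\min}^2)\,\sigma^2/I$ | $T^{-2/3}$ |
| Malenia SGD | gradient vector | fixed times | $\bar\tau\sigma^2$ | $T^{-1}$ |
| Rescaled ASGD | step size | known fixed times | $\bar\tau\sigma^2$ | $T^{-2/3}$ |
| Corollary 3, $H=P$ | $O(\log\log T)$ bits | Assumption 4 | $\bar\tau\sigma^2/I$ | $T^{-1}$ |
| Corollary 4, $H=P$ | $\log_2S$ bits | Bernoulli | $\Lambda Q(\sigma^2/I+\delta^2)$ | $T^{-1}$ |

Always $Q\le p_{\max}/p_{\min}^2$. On the dyadic population, $Q\le J+1$ while $p_{\max}/p_{\min}^2=4^J$.

Our lower-order terms are not smaller than those of FedAU in every regime. For $p_{\min}\le\frac12$ and a gradient bound $G$, its remainder includes $(G^2+\delta^2)\log^2T/(p_{\min}T)$. The remainder of (5) is no larger in order than that of FedAU when $L\mathcal F=O((G^2+\delta^2)\log T)$. Otherwise it can be larger.

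### A.3 Tuning

The corollaries use two aggregate participation parameters to set the step size and epoch length, as does Corollary 4 of Wang and Ji. Upper bounds can replace them.

They can also be avoided. Let $T\ge16$, and take $H=P$, a power of two $A\in[\sqrt T,2\sqrt T)$, $\gamma=1/(128LI\sqrt T)$ and $\alpha=1/(256LP)$. Once $\sqrt T\ge\tau_{\max}\log_2T$, Theorems 1 and 2(a) give

$$\mathcal E_T\le\mathcal O\left(\frac{L\mathcal F+\bar\tau\sigma^2/(NI)}{\sqrt T}+\frac{\bar\tau\delta^2+\sigma^2/I}{T}\right).$$

## B Proofs

### B.1 Preliminaries

We use two standard inequalities.

*Doob.* A square-integrable vector martingale $\mathbf M_0,\dots,\mathbf M_r$ satisfies $\mathbb E\max_i\|\mathbf M_i\|^2\le4\mathbb E\|\mathbf M_r\|^2$.

*Chernoff.* If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX\le\mu$, then $\Pr\{X>2\mu\}\le\exp(-\mu/(3b))$.

### B.2 Proof of Theorem 1

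Fix an epoch $k$. Sums below run over its rounds and their participants. Put

$$\mathbf x=\mathbf x_{kP},\quad\mathbf x^+=\mathbf z_{(k+1)P},\quad\beta=\alpha P,\quad v_t^n=\frac{\mathbb 1_t^n\omega_t^n}{NP},\quad\Gamma=\|\nabla f(\mathbf x)\|+\delta.$$

The total $\overline W=\sum v_t^n=\frac1N\sum_nW_k^n$ satisfies $\overline W\le B$ and $\mathbb E_k\overline W\ge\frac12$. The step-size conditions read $L\beta B^2\le\frac1{64}$ and $\gamma LIB\le\frac1{64}$.

**Decomposition.** Let $\mathbf e_{t,i}^n$ be the gradient noise. Since $\sum_{n=1}^N(\nabla F_n-\nabla f)=0$,

$$\mathbf x^+=\mathbf x-\beta\big(\overline W\nabla f(\mathbf x)+\mathbf h_k+\mathbf d+\boldsymbol\xi\big),$$

where

$$\mathbf d=\sum_{t,n}\frac{v_t^n}I\sum_i\big(\nabla F_n(\mathbf y_{t,i}^n)-\nabla F_n(\mathbf x)\big),\qquad\boldsymbol\xi=\sum_{t,n}\frac{v_t^n}I\sum_i\mathbf e_{t,i}^n.$$

Each $v_t^n$ is bounded and is determined before the samples of round $t$ are drawn. Hence $\boldsymbol\xi$ is a sum of martingale differences, and

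$$\mathbb E_k\boldsymbol\xi=0,\qquad\mathbb E_k\|\boldsymbol\xi\|^2\le s_k^2:=\frac{\sigma^2}I\,\mathbb E_k\sum(v_t^n)^2.$$

The largest norm $\xi_*$ of its partial sums satisfies $\mathbb E_k\xi_*^2\le4s_k^2$.

**Drift.** Define

$$D=\max_t\|\mathbf x_t-\mathbf x\|,\qquad\rho_t^n=\max_{i\le I}\|\mathbf y_{t,i}^n-\mathbf x_t\|,\qquad Z_t^n=\max_{i\le I}\Big\|\sum_{i'<i}\mathbf e_{t,i'}^n\Big\|.$$

The local recursion gives $\rho_t^n\le\gamma I(\Gamma+LD+L\rho_t^n)+\gamma Z_t^n$. Since $\gamma LI\le\frac12$, it follows that

$$\|\mathbf y_{t,i}^n-\mathbf x\|\le D+\rho_t^n\le2(D+\gamma I\Gamma+\gamma Z_t^n).$$

Let $Y=\sum v_t^nZ_t^n$ and $d_*=L\sum v_t^n\max_i\|\mathbf y_{t,i}^n-\mathbf x\|$. By Cauchy–Schwarz and Doob,

$$\mathbb E_kY^2\le B\,\mathbb E_k\sum v_t^n(Z_t^n)^2\le4B^2I\sigma^2.$$

Every partial sum of $\mathbf d$ has norm at most $d_*$, and $D=0$ when $H=P$. Therefore

$$d_*\le2LB(D+\gamma I\Gamma)+2L\gamma Y,\qquad D\le\chi\beta(B\Gamma+d_*+\xi_*).\tag{8}$$

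Substitute the second inequality into the first and use $2LB\beta\le\frac12$. This gives

$$d_*\le4L\big(\chi\beta B^2\Gamma+\beta B\xi_*+\gamma IB\Gamma+\gamma Y\big).$$

Squaring, and using $\Gamma^2\le2\|\nabla f(\mathbf x)\|^2+2\delta^2$ with the step-size conditions, we get

$$\begin{aligned}\mathbb E_kd_*^2&\le64L^2\big(\chi\beta^2B^4\Gamma^2+4\beta^2B^2s_k^2+\gamma^2I^2B^2\Gamma^2+4\gamma^2B^2I\sigma^2\big)\\&\le\tfrac1{16}\|\nabla f(\mathbf x)\|^2+\mathcal O(\Xi_k),\end{aligned}\tag{9}$$

where $\Xi_k:=L\beta s_k^2+\chi(L\beta B^2\delta)^2+\gamma^2L^2B^2I(I\delta^2+\sigma^2)$.

**Descent.** By smoothness,

$$\begin{aligned}\mathbb E_kf(\mathbf x^+)\le{}&f(\mathbf x)-\tfrac\beta2\|\nabla f(\mathbf x)\|^2+\beta\|\nabla f(\mathbf x)\|\big(\|\mathbb E_k\mathbf h_k\|+\mathbb E_kd_*\big)\\&+2L\beta^2\big(B^2\|\nabla f(\mathbf x)\|^2+\mathbb E_k\|\mathbf h_k\|^2+\mathbb E_kd_*^2+s_k^2\big).\end{aligned}$$

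Apply $ab\le a^2/8+2b^2$ to both cross terms, and then apply (9). The coefficient of $\beta\|\nabla f(\mathbf x)\|^2$ is at most $-\frac12+\frac14+\frac1{32}+\frac{65}{32}\cdot\frac1{16}<-\frac1{16}$. Thus

$$\tfrac1{16}\|\nabla f(\mathbf x)\|^2\le\frac{f(\mathbf x)-\mathbb E_kf(\mathbf x^+)}\beta+\mathcal O\big(\|\mathbb E_k\mathbf h_k\|^2+L\beta\,\mathbb E_k\|\mathbf h_k\|^2+\Xi_k\big).$$

Take expectations and average over the $T/P$ epochs. The first term telescopes to at most $\mathcal F/(\alpha T)$, and the average of $\mathbb Es_k^2$ is $\sigma^2\widehat Q/(NIP)$. This proves the bound for the iterates $\mathbf x_{kP}$.

For the other iterates of the epoch, $\|\nabla f(\mathbf x_t)\|^2\le2\|\nabla f(\mathbf x)\|^2+2L^2D^2$. By (8) and (9), $L^2\mathbb E_kD^2=\mathcal O(\|\nabla f(\mathbf x)\|^2+\Xi_k)$. The theorem follows. ∎

### B.3 Proof of Theorem 2(a)

Fix a client and drop its index.

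**Accounting.** Consider position $s$ of an epoch. Let $j_s$ be the exponent after step 3, and let $u_s=\min\{s+1,A\}$. An increment in step 2 issues credit $2^j$. Let $C_s$ be the credit issued in the epoch through position $s$. Step 3 preserves the balance $c2^j$. Define

$$X_s:=C_s-2^{j_s}\lfloor u_s/2^{j_s}\rfloor.$$

At $s=-1$, set $C_{-1}=u_{-1}=X_{-1}=0$ and use the inherited exponent.

Advancing the clock and performing step 2 changes both terms of $X$ by the same amount. Raising the exponent from $j$ to $j+1$ increases $X$ by $0$ or $2^j$. Hence, for $s'<s$,

$$0\le X_s-X_{s'}\le2^{j_s}-2^{j_{s'}}.\tag{10}$$

For a round $t$ at position $s$, let $s'$ be the position of the previous participation in the epoch, or $-1$ if there is none. Put $a_t=s-s'$. By (10), the balance $b_t=\omega_t/2$ satisfies

$$b_t=C_s-C_{s'}\le(u_s-u_{s'})+2^{j_{s'}}+(X_s-X_{s'})\le\min\{a_t,A\}+2^{j_s}.\tag{11}$$

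The same argument applies just before step 3, with the old exponent. An overflow at exponent $j$ therefore requires $(m-1)2^j\le\min\{a_t,A\}$. If $j_*$ is the final exponent of the run and $a_*=\max_ta_t$, then

$$2^{j_*}\le\max\Big\{1,\frac{2\min\{a_*,A\}}{m-1}\Big\}\le A.\tag{12}$$

The stored counter lies in $\{0,\dots,m-1\}$, so (12) proves the bound on the number of states.

**Size of the unit.** Iterating Assumption 4 gives $\Pr\{a_t>i\tau\}\le2^{-i}$ for integers $i\ge0$. Hence $\mathbb Ea_t\le2\tau$. By a union bound, $\Pr\{a_*>(\log_2T+i)\tau\}\le2^{-i}$, so $\mathbb Ea_*^2=\mathcal O(\tau^2\log^2T)$. Since $m=2\log_2T$, (12) yields

$$\mathbb E\,4^{j_*}=\mathcal O(\tau^2).\tag{13}$$

**Epoch totals.** By (12), every unit divides $A$. The credit issued in epoch $k$ is thus $A+X^{(k)}$, where $X^{(k)}$ is the last value of $X$ in that epoch. The exponent is never reset, so (10) telescopes across epochs:

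$$X^{(k)}\ge0,\qquad\sum_kX^{(k)}\le2^{j_*}\le A.$$

Now $AW_k$ is the credit spent in epoch $k$, so $0\le W_k\le2$. If the client participates in the second half of the epoch, all credit is spent and $W_k=1+X^{(k)}/A$. Given $\mathcal H_{kP}$, this fails with probability at most $2^{-\lfloor A/\tau\rfloor}\le1/T$. Therefore $\mathbb E_kW_k\ge\frac12$, and

$$\frac PT\sum_k\mathbb E(W_k-1)^2\le\frac{2\,\mathbb E4^{j_*}}{AT}+\frac1T=\mathcal O\Big(\frac\tau T\Big).$$

Since $\|\mathbf h_k\|^2\le\frac{\delta^2}N\sum_n(W_k^n-1)^2$, the bound on $\varepsilon_2$ follows. Jensen's inequality gives $\varepsilon_1\le\varepsilon_2$.

**Second moment.** By (11), $b_t^2\le a_tb_t+2^{j_*}b_t$, and hence $b_t^2\le a_t^2+2^{j_*+1}b_t$. The total credit spent is $\sum_t\mathbb 1_tb_t\le T$.

Up to a participation with $a_t=a$, the ages run through $1,\dots,a$, and $a^2\le2(1+\dots+a)$. So $\sum_t\mathbb 1_ta_t^2\le2\sum_ta_t$. With (13),

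$$\mathbb E\sum_t\mathbb 1_t\omega_t^2\le4\big(4\tau T+2T\,\mathbb E2^{j_*}\big)=\mathcal O(\tau T).$$

Averaging over clients gives $\widehat Q=\mathcal O(\bar\tau)$. ∎

### B.4 Proof of Theorem 2(b)

**States.** Every activity interval starts and ends at a multiple of $2^{J+\ell}$, so it consists of whole blocks. For each active level, keep a flag recording whether the client has already participated in the current block. These flags and $t$ determine the weight. Together with $\mathbb 1_t^n$, they determine the next flags.

The current blocks are nested, so a raised flag implies that the flags of all higher active levels are raised. The number of raised flags thus determines all of them, and it lies in $\{0,\dots,S-1\}$.

**Mean.** Fix a client with probability $p$ and an epoch. Level $j$ has $\lambda_jP/2^j$ active blocks, which fire independently with probability $q_j$. Its contribution $W^{(j)}$ to $W_k$ is exactly the fraction of these blocks that fire. Hence $W_k\le J+\ell+1$. By (3),

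$$0\le1-\mathbb E_kW_k=(1-p)^{2^{J+\ell}}\le\exp(-2^\ell)\le1/T.$$

This gives $\mathbb E_kW_k\ge\frac12$ and $\varepsilon_1\le\delta^2/T^2$.

**Second moments.** Let $\omega_t^{(j)}$ be the part of the weight due to level $j$. Then

$$P\operatorname{Var}W^{(j)}\le\frac{2^jq_j}{\lambda_j},\qquad\frac1P\,\mathbb E\sum_{t\text{ in the epoch}}\mathbb 1_t(\omega_t^{(j)})^2=\frac{2^jq_j}{\lambda_j}.$$

Put $y_j=2^jp$. From (3), $q_j\le2\min\{1,y_j\}e^{-y_j/2}$ for all $j\ge0$. We have $1/\lambda_j=R$ for $j\le J$, and $1/\lambda_{J+i}=R2^i\le Ry_{J+i}$. In both cases $1/\lambda_j\le R\max\{1,y_j\}$. Therefore

$$\sum_j\sqrt{\frac{2^jq_j}{\lambda_j}}\le\sqrt{\frac{2R}p}\sum_jy_je^{-y_j/4}=\mathcal O\Big(\sqrt{\frac Rp}\Big),$$

because the $y_j$ form a geometric progression of ratio two.

Since $R=\mathcal O(\Lambda)$, Minkowski's inequality shows that both $P\operatorname{Var}W_k$ and $\frac1P\mathbb E\sum_t\mathbb 1_t\omega_t^2$ are $\mathcal O(\Lambda/p)$. The second bound gives $\widehat Q=\mathcal O(\Lambda Q)$. The $W_k^n$ are independent across clients and independent of $\mathcal H_{kP}$, so

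$$\mathbb E_k\|\mathbf h_k-\mathbb E_k\mathbf h_k\|^2\le\frac{\delta^2}{N^2}\sum_n\operatorname{Var}W_k^n=\mathcal O\Big(\frac{\Lambda Q\delta^2}{NP}\Big).$$

This is the bound on $\varepsilon_2$. ∎

### B.5 Proof of Corollaries 3 and 4

Insert Theorem 2 into Theorem 1 and note that $\alpha LP\le1$. The choice of $\gamma$ makes the last term $\mathcal O((\delta^2+\sigma^2/I)/T)$.

In case (a), the weight errors contribute $\mathcal O(\bar\tau\delta^2/T)$. In case (b), they contribute $\mathcal O(\delta^2/T^2+\alpha L\Lambda Q\delta^2/N)$. In both cases, the terms that still depend on $\alpha$ are at most a constant times

$$\frac{\mathcal F}{\alpha T}+\frac{\alpha L\mathcal V}N+\chi(\alpha LPB^2\delta)^2.$$

By (4), this is

$$\mathcal O\left(\sqrt{\frac{L\mathcal F\mathcal V}{NT}}+\frac{L\mathcal FB^2P}T+\chi\Big(\frac{L\mathcal F\delta B^2P}T\Big)^{2/3}\right).$$

In case (a), $B^2P=\mathcal O(\tau_{\max}\log T)$, and $2A\le T$ bounds the number of states by $2\log_2^2T$. In case (b), $P=\mathcal O(\Lambda\log^2T/p_{\min})$, and $P\le T$ gives $B=\mathcal O(\log T)$. ∎

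### B.6 Proof of Theorem 5

The first lemma shows that giving weight to rare clients forces a large second moment.

**Lemma B.1.** *In either case of Theorem 5, with probability at least $\frac12$, every round satisfies*
$$\Big(\sum_n\frac{\mathbb 1_t^n\omega_t^n}{p_n}\Big)^2\le\frac{128NQ}\Lambda\sum_n\mathbb 1_t^n(\omega_t^n)^2.\tag{14}$$

*Proof.* The sum $\sum_n\mathbb 1_t^n/p_n^2$ has mean $NQ\ge N$, and its terms are at most $4^J$. It exceeds $2NQ$ with probability at most $\exp(-N4^{-J}/3)$.

In the dyadic population, the number of participants with $p_n=2^{-j}$ has mean at most $N4^{-j}$. It exceeds $2N4^{-j}$ with probability at most $\exp(-N4^{-j}/3)$.

For large $C$, the total probability of these events over all $t$ and $j$ is at most $3T\exp(-N4^{-J}/3)\le\frac12$. Suppose that none occurs. Cauchy–Schwarz gives (14) with coefficient $2NQ$, which settles case (a).

In case (b), let $w_1,\dots,w_{S'}$, with $S'\le S$, be the positive weight values of a round. Write the number of participants with probability $2^{-j}$ and weight $w_s$ as $2N4^{-j}\phi_{js}$, so that $0\le\phi_{js}\le1$. With $y_{js}=2^{-j}w_s$,

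$$\sum_n\frac{\mathbb 1_t^n\omega_t^n}{p_n}=2N\sum_{j,s}\phi_{js}y_{js},\qquad\sum_n\mathbb 1_t^n(\omega_t^n)^2=2N\sum_{j,s}\phi_{js}y_{js}^2.$$

Let $\vartheta>0$. For fixed $s$, the values $y_{js}\le\vartheta$ sum to at most $2\vartheta$. Hence

$$\sum\phi_{js}y_{js}\le2S\vartheta+\vartheta^{-1}\sum\phi_{js}y_{js}^2.$$

Optimizing $\vartheta$ gives $(\sum\phi y)^2\le8S\sum\phi y^2$, which is (14) with coefficient $16NS$.

Group $j$ has at least $2^{-j-2}N$ clients, so $Q\ge(J+1)/4$. Thus $\min\{2NQ,16NS\}\le64NQ\min\{1,S/J\}\le128NQ/\Lambda$. ∎

The second lemma is deterministic. It shows that a large total step must produce bias or variance, however the steps are scheduled.

**Lemma B.2.** *Let $Q\ge1$ and $\theta_0=V_0=0$. Suppose that, for $0\le k<M-1$,*
$$0\le a_k\le Q\mu_k,\qquad\theta_{k+1}=(1-a_k)\theta_k+\mu_k-a_k,\qquad V_{k+1}\ge(1-a_k)^2V_k+\mu_k^2.$$
*Put $\Sigma=\sum_{k<M}(V_k+Q^2\theta_k^2)$. Then $\sum_{k<M-1}a_k\le C_0(\Sigma+\log(2M))$ for an absolute constant $C_0\ge1$.*

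*Proof.* Define

$$U_k=V_k+\tfrac1M,\qquad\Phi_k=\log\min\{U_k,1\}\in[-\log M,0],\qquad\psi_k=U_{k+1}+Q^2(\theta_k^2+\theta_{k+1}^2).$$

We claim that

$$\mu_k\le\tfrac12a_k+\tfrac16(\Phi_{k+1}-\Phi_k)+152\,\psi_k.\tag{15}$$

*Case 1: $U_{k+1}>1$.* Then $\mu_k\le\sqrt{U_{k+1}}\le\psi_k$ and $\Phi_{k+1}=0\ge\Phi_k$.

*Case 2: $U_{k+1}\le1$ and $a_k\le\frac12$.* Here $1\ge(1-a_k)^2\ge e^{-3a_k}$, so $U_{k+1}\ge e^{-3a_k}U_k+\mu_k^2$. Using $1-z\le-\log z$,

$$\frac{\mu_k^2}{U_{k+1}}\le3a_k+\log\frac{U_{k+1}}{U_k}\le3a_k+\Phi_{k+1}-\Phi_k.$$

Combine this with $\mu_k\le\frac32U_{k+1}+\mu_k^2/(6U_{k+1})$.

*Case 3: $U_{k+1}\le1$ and $a_k>\frac12$.* Now $\frac1{2Q}\le\mu_k\le1$ and $\Phi_k-\Phi_{k+1}\le2\log(1/\mu_k)$. Since $\mu+\frac13\log(1/\mu)\le1/\mu$ on $(0,1]$, it suffices to show $1/\mu_k\le152\psi_k$.

If $\max\{|\theta_k|,|\theta_{k+1}|\}>\frac18$, then $1/\mu_k\le2Q\le128\psi_k$. Otherwise,

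$$\mu_k=a_k(1+\theta_k)+\theta_{k+1}-\theta_k\ge\tfrac3{16},$$

and $1/\mu_k\le(16/3)^3\mu_k^2\le152\psi_k$. This proves (15).

Next, $a_k=\mu_k+\theta_k-\theta_{k+1}-a_k\theta_k$, and $|a_k\theta_k|\le Q\mu_k|\theta_k|\le\psi_k/2$. With (15), this gives

$$\tfrac12a_k\le\tfrac16(\Phi_{k+1}-\Phi_k)+\theta_k-\theta_{k+1}+153\,\psi_k.$$

Sum over $k<M-1$, and use $\sum\psi_k\le2\Sigma+1$ and $|\theta_{M-1}|\le1+\Sigma$. ∎

**The instance.** Put

$$\epsilon^2=\sqrt{\frac{\Lambda Q\sigma^2L\mathcal F}{128NIT}},\qquad u_0=\frac{\mathcal F}{2\epsilon},\qquad r_n=\frac1{p_nQ},\qquad\zeta=\delta Q2^{-J}.$$

By (7), $L\mathcal F/\epsilon^2\ge\sqrt{128C}\log T$. For large $C$ we therefore have

$$L\mathcal F/\epsilon^2\ge8C_0\log(2T)\ge1.\tag{16}$$

Let $\varphi'(u)=-\epsilon+L\max\{u-u_0,0\}$, and define

$$F_n(u,w)=\varphi(u)+\tfrac L2w^2-\zeta(r_n-1)w,\qquad\mathbf x_0=(0,0).$$

Stochastic gradients add independent $\mathcal N(0,\sigma^2)$ noise to the second coordinate.

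The $r_n$ average to one, so $f=\varphi(u)+\frac L2w^2$. Each $F_n$ is $L$-smooth. Assumption 3 holds because $|r_n-1|\le2^J/Q$. By (16), the initial gap is $\mathcal F/2+\epsilon^2/(2L)\le\mathcal F$.

**The dynamics.** Condition on all participation variables and weights, and suppose that (14) holds. Let $M=T/H$, and call rounds $kH,\dots,(k+1)H-1$ period $k$. Since $\gamma LI\le1$,

$$\kappa:=1-(1-\gamma L)^I\ge\gamma LI/2.$$

With sums over the rounds of period $k$ and all clients, define

$$b_t^n=\frac{\eta\kappa}N\mathbb 1_t^n\omega_t^n,\qquad a_k=\sum b_t^n,\qquad\mu_k=\sum b_t^nr_n.$$

Since $r_n\ge1/Q$, we have $a_k\le Q\mu_k$.

Let $G_k$ be the second coordinate of $\nabla f(\mathbf x_{kH})$. Unrolling the local steps shows that the second coordinate of $L\Delta_t^n$ equals $\kappa(\zeta(r_n-1)-G_k)$ minus a linear combination of $I$ noise variables. The coefficients of this combination sum to $\kappa$, so its variance is at least $\kappa^2\sigma^2/I$. Thus

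$$G_{k+1}=(1-a_k)G_k+\zeta(\mu_k-a_k)+\text{independent centered noise},$$

and the noise has variance at least $\frac{\sigma^2}I\sum(b_t^n)^2$.

By (14) and Cauchy–Schwarz over the $H$ rounds, $\mu_k^2\le\frac{128NH}{\Lambda Q}\sum(b_t^n)^2$. The noise variance is therefore at least $\nu\mu_k^2$, where

$$\nu:=\frac{\Lambda Q\sigma^2}{128NIH}=\frac{M\epsilon^4}{L\mathcal F}.$$

Write the conditional mean and variance of $G_k$ as $\zeta\theta_k$ and $\nu V_k$. These sequences satisfy the hypotheses of Lemma B.2.

In both cases of the theorem, $\Lambda Q\le\max\{2^J,(J+1)^2\}\le3\cdot2^J$. The second condition of (7) then gives $\nu\le\delta^24^{-J}$, that is, $\zeta^2\ge\nu Q^2$. Hence the conditional average of $\mathbb EG_k^2$ over the $M$ periods is at least $\nu\Sigma/M$.

*Case 1: $\sum_{k<M-1}a_k\le L\mathcal F/(4\epsilon^2)$.* Since $\varphi'\ge-\epsilon$, the first coordinate increases by at most $a_k\gamma I\epsilon/\kappa\le2a_k\epsilon/L$ in period $k$. It is thus at most $u_0$ at every published iterate. So $\|\nabla f(\mathbf x_t)\|^2\ge\epsilon^2$ for all $t<T$.

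*Case 2: the sum is larger.* Lemma B.2 and (16) give $\Sigma\ge L\mathcal F/(8C_0\epsilon^2)$. The conditional error is at least $\nu\Sigma/M\ge\epsilon^2/(8C_0)$.

The event (14) has probability at least $\frac12$, so $\mathcal E_T\ge\epsilon^2/(16C_0)$. ∎

### B.7 Proof of Corollary 6

We have $4^J\le T^{1/5}$ and $8^J\le T^{3/10}$. So (7) holds for large $T$, and Theorem 5(b) gives the lower bound.

For the upper bound, apply Corollary 4 with $H=P$, noting that $P\le T$ for large $T$. Its remainder is $\mathcal O(T^{-9/10}\log^5T)$, while its first term is $\Omega(T^{-2/3})$. The two bounds therefore match.

Finally, take $J=\lfloor\frac1{10}\log_2T\rfloor$. The right side of (5) is then $\mathcal O(\sqrt{Q/(NT)})$. A rule that attains it must have $J/S=O(1)$. Hence $\log_2S\ge\log_2\log_2T-O(1)$. ∎
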